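\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\BT}{\mathcal{BT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mk}{\leftrightarrow}

\begin{document}

\title{Exact and Approximate Optimality of\\ Berger--Tung Coding for Sources on a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multiterminal source coding with any number of encoders. The sources are memoryless, have finite alphabets and factorize on a given graph, and distortion is constrained at a given set of target vertices. Under logarithmic loss, the Berger--Tung inner bound is tight for all such sources if and only if every target is the center of a star component. It is within a source-independent factor of optimal, in all rates and distortions at once, if and only if every target is the center of a star component or an end of a path component. We also settle the second question for every finite distortion matrix with a zero in each row, applied to a function of each target's observation. In particular, the Berger--Tung bound can be off by an arbitrarily large factor in the classical two-encoder problem, already for six-letter sources.
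\end{abstract}

\section{Introduction}

The standard scheme for lossy compression of separately observed sources is that of Berger and Tung \cite{Berger,Tung}: each encoder quantizes its source and bins the result. Almost fifty years after its introduction, it is known to be optimal in a number of settings, including the following:
\begin{itemize}
\item Lossless reproduction \cite{SW}, and two encoders when one source is reproduced losslessly \cite{BY}.
\item Two Gaussian sources under squared error \cite{WTV}, and one Gaussian source with helpers on a Gauss--Markov tree \cite{TVW}.
\item Logarithmic loss, for two arbitrary finite sources and for the CEO problem with any number of conditionally independent observations. Both results are due to Courtade and Weissman \cite{CW}.
\item Two sources of full support at sufficiently low distortion, when the distortion measures vanish exactly on the diagonal \cite{CSX1}. See also \cite{CSX2} for the sum rate of symmetric binary sources.
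\end{itemize}

The scheme is not always optimal. K\"orner and Marton \cite{KM} beat it with linear codes when the decoder wants the parity of two sources. For two encoders with individual distortion constraints, Wagner, Kelly and Altu\u{g} \cite{WKA} found a strict gap using a common component, and Shirani and Pradhan \cite{SP} obtained gains from nearly common components.

Two questions arise from \cite{CW}. The first is how far its results extend beyond two encoders. The K\"orner--Marton example rules out arbitrary sources, but it leaves room for sources with Markov structure, as in the Gaussian case. The second is whether the scheme is at least approximately optimal for other distortion measures. It is shown in \cite{CW} to be within $0.161$ in Hamming distortion for binary sources. In the present paper we fix the dependence graph of the sources and classify the cases in which the scheme is optimal under logarithmic loss, and those in which it is optimal up to a factor.

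Two constructions carry the argument. On the positive side, each encoder in a Markov chain simulates the descriptions of the encoders that it helps, and reports a random number of independent simulations. We compare this with an optimal code by a chain-rule step like Zamir's \cite{Zamir}. We also differentiate mutual information along a family of channels, in the spirit of \cite{GSV}, and we borrow the randomized ski-rental strategy of \cite{KMMO} to choose the number of simulations.

On the negative side, we attach to the sources a pair of correlated bits that nobody has to reproduce. A K\"orner--Marton code on these bits corrects the helper's errors at negligible rate, and no Berger--Tung test channel can imitate it.

\subsection{Our Contributions}
A network is a graph together with a set of target vertices. Its gap is the smallest factor that scales every achievable vector of rates and distortions into the Berger--Tung region, for every finite memoryless source that factorizes on the graph.

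Under logarithmic loss we determine which networks have gap one, which have finite gap, and which have infinite gap (Theorem \ref{thm:main}). Up to independent components, the two networks solved in \cite{CW} are the only ones with gap one. The gap is finite for a Markov chain with targets at its ends, and we bound it linearly in the number of encoders, uniformly in the alphabets. The same holds for a chain of three sources with all three as targets, but for four the gap is infinite.

We then determine the networks of finite gap for every finite distortion matrix with a zero in each row, where the letter to be reproduced is a function of the target's observation (Theorem \ref{thm:general}). The central example has two encoders and one distortion constraint (Theorem \ref{thm:two}). In it, Berger--Tung coding is essentially no better than time sharing between a silent helper and a lossless one, while an optimal code needs a vanishing fraction of both rates. We know of no earlier example with an unbounded ratio for two encoders and individual distortion constraints.

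We do not obtain an exact formula for the rate distortion region of the networks whose gap exceeds one.

\subsection{Organization}
Section \ref{sec:def} defines the gap and recalls the known results that we use. Section \ref{sec:chain} treats Markov chains with a target at one end. Section \ref{sec:graph} constructs sources with large gap and proves the classification under logarithmic loss. Section \ref{sec:general} turns to general distortion measures, and Section \ref{sec:conc} lists open questions.

\section{Problem Definition}\label{sec:def}

Logarithms are natural, $h$ is the binary entropy function, and $I(\pi,W)$ is the mutual information across a channel $W$ with input law $\pi$.

Let $Y=(Y_1,\dots,Y_m)$ have pmf $p$ on a product of finite alphabets, and let $Y^n$ consist of $n$ independent copies of $Y$. Encoder $i$ maps $Y_i^n$ to a message $F_i$ with at most $e^{nR_i}$ values. For each $i$ in a set $T$ of \emph{targets}, the decoder uses all the messages to reproduce $Y_i^n$ with expected per-letter distortion at most $D_i$. Let $\RD$ be the closure of the set of vectors $(R_1,\dots,R_m,(D_i)_{i\in T})$ obtained in this way. We call its elements achievable.

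Under \emph{logarithmic loss} a reproduction is a pmf $\hat y$ on $\mathcal Y_i$, and the distortion is $\log(1/\hat y(y_i))$. We also consider nonnegative finite distortion matrices. In either case, $\rho_i(\pi)$ denotes the least expected distortion of a single reproduction when $Y_i\sim\pi$, and $\rho_i(Y_i|V)=\E\rho_i(p_{Y_i|V})$. The function $\rho_i$ is continuous and concave. For logarithmic loss, $\rho_i(Y_i|V)=H(Y_i|V)$.

\begin{definition}
The Berger--Tung region $\BT$ consists of the vectors that satisfy
\begin{align*}
\sum_{i\in\mathcal I}R_i&\ge I(Y;U_{\mathcal I}|U_{\mathcal I^c},Q)&&\text{for all }\mathcal I\subseteq\{1,\dots,m\},\\
D_i&\ge\rho_i(Y_i|U_1,\dots,U_m,Q)&&\text{for all }i\in T,
\end{align*}
for some pmf $p(q)p(y)\prod_ip(u_i|y_i,q)$ on finite alphabets.
\end{definition}

For nonnegative weights $(\mu,\lambda)$, let $L^\star(\mu,\lambda)$ and $L^{\rm BT}(\mu,\lambda)$ be the infima of $\sum_i\mu_iR_i+\sum_{i\in T}\lambda_iD_i$ over $\RD$ and $\BT$, respectively. We use three known results.

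\begin{proposition}[\cite{Berger,Tung}; see also \cite{EK} and the appendices of \cite{CW}]\label{prop:BT}
The region $\BT$ is closed, convex and contained in $\RD$. If $\prec$ orders the encoders by nondecreasing $\mu_i$, then
\begin{equation}\label{eq:greedy}
L^{\rm BT}(\mu,\lambda)=\min\Big\{\sum_i\mu_iI(Y_i;U_i|U_{\prec i})+\sum_{i\in T}\lambda_i\rho_i(Y_i|U_1,\dots,U_m)\Big\}.
\end{equation}
The minimum is over channels $\prod_ip(u_i|y_i)$, and it is attained with alphabet sizes bounded in terms of those of the sources.
\end{proposition}

Countable alphabets in \eqref{eq:greedy} give the same value. Indeed, each term is built from conditional entropies or risks of finite random variables, and these converge when outputs of vanishing total probability are merged.

\begin{proposition}[Courtade--Weissman \cite{CW}]\label{prop:CW}
Under logarithmic loss, $\BT=\RD$ if (a) $m=2$, or (b) $T=\{1\}$ and $Y_2,\dots,Y_m$ are conditionally independent given $Y_1$.
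\end{proposition}

Part (b) is the $m$-encoder CEO theorem of \cite{CW} with hidden source $Y_1$.

\begin{proposition}[K\"orner--Marton \cite{KM}]\label{prop:KM}
Let $K$ be uniform on $\{\pm1\}$, and let $K'$ be $K$ flipped independently with probability $s$. If $K^n$ and $K'^n$ are encoded separately, each at a rate above $h(s)$, the decoder can recover the sequence of products $K_tK'_t$ with vanishing error probability.
\end{proposition}

\begin{definition}
The \emph{gap} of a source is $\gamma=\inf\{c\ge1:\ c\cdot\RD\subseteq\BT\}$, with $\inf\emptyset=\infty$.
\end{definition}

Thus $\gamma=1$ means that the inner bound is tight. Since $\BT$ is closed, convex and closed upward, the separation theorem gives
\begin{equation}\label{eq:dual}
\gamma\le c\quad\Longleftrightarrow\quad L^{\rm BT}(\mu,\lambda)\le c\,L^\star(\mu,\lambda)\ \text{ for all }(\mu,\lambda)
\end{equation}
for every $c\ge1$. It suffices to check strictly positive weights, because a weight vector that strictly separates a point from $\BT$ still does so after a small increase in every coordinate.

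\begin{definition}
Let $G$ be a graph on $\{1,\dots,m\}$. A pmf \emph{factorizes on $G$} if it is a product of nonnegative functions, each depending only on the variables of one clique. Let $\Gamma(G,T)$ be the supremum of $\gamma$ under logarithmic loss over all finite alphabets and all pmfs that factorize on $G$.

A vertex is a \emph{star center} if it lies on every edge of its connected component. It is a \emph{path end} if its component is a path and its degree is at most one.
\end{definition}

We record some elementary reductions.

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(a)] If the sources split into mutually independent groups, then $\gamma$ is the largest gap of a group.
\item[(b)] If $T\ne\emptyset$ and $\gamma_i$ is the gap when $i$ is the only target, then $\max_{i\in T}\gamma_i\le\gamma\le\sum_{i\in T}\gamma_i$.
\item[(c)] If a point of $\BT$ has $R_i=0$ for all $i\in\mathcal I$, then it is attained with $U_{\mathcal I}$ constant.
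\end{enumerate}
\end{lemma}
\begin{proof}
(a) The messages of one group are independent of the sources and messages of the others. The same is true of the auxiliary variables given $Q$. Hence both regions are products over the groups.

(b) The regions for one target are projections of those for $T$, which gives the lower bound. For the upper bound, take optimal channels in \eqref{eq:greedy} for each target alone, and let each encoder apply all of its channels independently. The resulting rate terms are at most the sums of the separate ones, and no risk increases. So $L^{\rm BT}$ is at most the sum of the single-target values, and the $i$th of these is at most $\gamma_iL^\star(\mu,\lambda)$.

(c) We have $I(Y;U_{\mathcal I}|U_{\mathcal I^c},Q)=0$, so deleting $U_{\mathcal I}$ does not change the posterior of $Y$. For $\mathcal J\subseteq\mathcal I^c$, the new rate constraint for $\mathcal J$ follows from the old one for $\mathcal J\cup\mathcal I$.
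\end{proof}

\section{A Chain of Helpers}\label{sec:chain}

We first consider a Markov chain $Y_1\mk Y_2\mk\cdots\mk Y_m$ whose only target is $Y_1$. Write $\rho=\rho_1$. With Section \ref{sec:general} in mind, we assume only that there are a channel $W$ and constants $c>0$, $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
\rho(\pi)\le c\,I(\pi,W)\le\kappa\,\rho(\pi)\quad\text{for every pmf }\pi\text{ on }\mathcal Y_1.
\end{equation}
Logarithmic loss satisfies \eqref{eq:kappa} with the identity channel and $c=\kappa=1$.

\subsection{Inner Bound}
Our test channels come from the next lemma. Its key feature is the equality: the rate of a description plus the remaining loss is again a single mutual information. This allows the lemma to be iterated along the chain. Throughout, the output of a channel is conditionally independent of everything else given its input.

\begin{lemma}\label{lem:sample}
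Fix a channel $Z\to O$ with finite input and countable output alphabet, and numbers $\nu,b>0$ and $\alpha>1$. Put $\beta=\alpha\log\frac{\alpha}{\alpha-1}$. There are channels $Z\to U$ and $Z\to\tilde U$ with countable output alphabets such that, for every joint law of discrete variables $(Z,S,V)$,
\begin{align}
\nu I(Z;U|S)+b\,I(Z;O|U,S)&=\alpha\nu\,I(Z;\tilde U|S)\label{eq:ident}\\
&\le\alpha\nu\,I(Z;V|S)+\beta b\,I(Z;O|V,S).\label{eq:compare}
\end{align}
\end{lemma}
\begin{proof}
Let $O_1,O_2,\dots$ be independent outputs of the given channel for the same input $Z$. The sequence $\varphi(k)=I(Z;O_1,\dots,O_k|S)$ is bounded, and $\varphi(0)=0$. Let $N_t$ be an independent Poisson process of intensity $b/\nu$, and put $J(t)=\E\varphi(N_t)$. Then
\[
\nu J'(t)=b\,\E[\varphi(N_t+1)-\varphi(N_t)].
\]
Let $\theta=\log\frac{\alpha}{\alpha-1}$, and let $\tau$ be an independent time with probability density $(\alpha-1)e^t$ on $[0,\theta]$. Define $U$ as a list of $N_\tau$ independent outputs and $\tilde U$ as a list of $N_\theta$ independent outputs. The left side of \eqref{eq:ident} equals
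\[
\nu\,\E[J(\tau)+J'(\tau)]=\nu(\alpha-1)\int_0^\theta\big(e^tJ(t)\big)'\,dt=\alpha\nu J(\theta),
\]
which is the right side. Next, the chain rule and conditional independence give $\varphi(k)\le I(Z;V|S)+k\,I(Z;O|V,S)$. Since $\alpha\nu\,\E N_\theta=\beta b$, this proves \eqref{eq:compare}.
\end{proof}

\subsection{An Outer Bound that Matches up to a Factor}
Fix positive weights. Let $1=i_1<i_2<\dots<i_r$ be the indices $i$ at which $\mu_i$ is smaller than all earlier weights, and put $Z_j=Y_{i_j}$ and $\nu_j=\mu_{i_j}$. Also put $Z_0=Z_1$. Call a random variable $S$ \emph{$j$-admissible} if $S\mk Z_j\mk(Z_0,\dots,Z_{j-1})$. By the Markov property, a $j$-admissible variable is also $(j-1)$-admissible.

\begin{lemma}\label{lem:outer}
For every code with rates $R_i$ and distortion $D$ there are finite random variables $V_1,\dots,V_{r+1}$ with the following properties. For $j\le r$, $V_j$ is $j$-admissible and determines $V_{j+1}$. The variable $V_{r+1}$ is independent of $Y$. Finally,
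\begin{equation}\label{eq:outer}
\sum_i\mu_iR_i+\lambda D\ \ge\ \sum_{j=1}^r\nu_jI(Z_j;V_j|V_{j+1})+\lambda\rho(Z_1|V_1).
\end{equation}
\end{lemma}
\begin{proof}
Let $M_j$ collect the messages $F_i$ with $i_j\le i<i_{j+1}$, where $i_{r+1}=m+1$. All these encoders have weight at least $\nu_j$. Let $t$ be a uniformly random time, identify $Y$ with the source vector at time $t$, and let $Y^{t-1}$ be the past of all the sources. Define
\[
V_j=(t,Y^{t-1},M_j,\dots,M_r).
\]
Then $V_j$ is a function of $(Y_{i_j},\dots,Y_m)$ and of variables independent of $Y$. By the Markov property it is $j$-admissible. The chain rule over time gives
\[
\sum_{i_j\le i<i_{j+1}}R_i\ge\frac1nI(Y^n;M_j|M_{j+1},\dots,M_r)=I(Y;V_j|V_{j+1})\ge I(Z_j;V_j|V_{j+1}).
\]
The reproduction at time $t$ is a function of $V_1$, so $D\ge\rho(Z_1|V_1)$.
\end{proof}

\begin{theorem}\label{thm:chain}
Suppose that $Y_1\mk\cdots\mk Y_m$, that $T=\{1\}$, and that \eqref{eq:kappa} holds. Then $\gamma\le e\cdot\max\{1+m/2,\ \kappa\}$.
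\end{theorem}
\begin{proof}
Take $\alpha=1+m/2$. The inequalities $x\le(1+x)\log(1+x)\le x+x^2/2$ at $x=2/m$ give $1\le\beta\le1+1/m$. Hence $\beta^m\le e$.

Let $\tilde U_0$ be the output of $W$ for input $Z_0$. We construct channels $Z_j\to U_j$ and $Z_j\to\tilde U_j$ for $j=1,\dots,r$ in turn. For $j$-admissible $S$, define the cost of the first $j$ encoders with side information $S$ by
\[
\Psi_0(S)=\lambda c\,I(Z_0;\tilde U_0|S),\qquad
\Psi_j(S)=\nu_jI(Z_j;U_j|S)+\Psi_{j-1}(S,U_j).
\]
We maintain the following property: there are constants $b_j>0$ and $k_j\ge0$ such that
\begin{equation}\label{eq:induct}
\Psi_j(S)=b_jI(Z_j;\tilde U_j|S)+k_j\quad\text{for every $j$-admissible }S.
\end{equation}
This holds for $j=0$. Suppose that it holds for $j-1$. If $S$ is $j$-admissible, then $S\mk Z_j\mk Z_{j-1}\mk\tilde U_{j-1}$, and so
\[
I(Z_{j-1};\tilde U_{j-1}|S)=I(Z_j;\tilde U_{j-1}|S)+I(Z_{j-1};\tilde U_{j-1}|Z_j).
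\]
With $k_j=k_{j-1}+b_{j-1}I(Z_{j-1};\tilde U_{j-1}|Z_j)$ we obtain
\begin{equation}\label{eq:shift}
\Psi_{j-1}(S)=b_{j-1}I(Z_j;\tilde U_{j-1}|S)+k_j.
\end{equation}
Define $U_j$ and $\tilde U_j$ by applying Lemma \ref{lem:sample} to the composite channel $Z_j\to Z_{j-1}\to\tilde U_{j-1}$, with $\nu=\nu_j$ and $b=b_{j-1}$. The pair $(S,U_j)$ is again $j$-admissible. Thus \eqref{eq:shift} and \eqref{eq:ident} give \eqref{eq:induct} with $b_j=\alpha\nu_j$.

Now take any code and the variables of Lemma \ref{lem:outer}. Apply \eqref{eq:compare} with $S=V_{j+1}$ and $V=V_j$, and then \eqref{eq:shift}. Since $\beta\ge1$ and $k_j\ge0$,
\begin{align*}
\Psi_j(V_{j+1})&\le\alpha\nu_jI(Z_j;V_j|V_{j+1})+\beta b_{j-1}I(Z_j;\tilde U_{j-1}|V_j)+k_j\\
&\le\alpha\nu_jI(Z_j;V_j|V_{j+1})+\beta\,\Psi_{j-1}(V_j).
\end{align*}
By \eqref{eq:kappa}, $\Psi_0(V_1)\le\kappa\lambda\rho(Z_1|V_1)$. Iterating and using \eqref{eq:outer},
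\[
\Psi_r(V_{r+1})\le e\max\{\alpha,\kappa\}\Big(\sum_i\mu_iR_i+\lambda D\Big).
\]
Finally, let encoder $i_j$ use $U_j$ and let the other encoders be silent. We have $\nu_r<\dots<\nu_1$, and $V_{r+1}$ is independent of $Y$. By the left inequality in \eqref{eq:kappa}, the objective in \eqref{eq:greedy} is therefore at most $\Psi_r(V_{r+1})$. The theorem follows from \eqref{eq:dual}.
\end{proof}

\subsection{An Example: Three Sources with Gap Greater than One}
The factor in Theorem \ref{thm:chain} cannot be replaced by one. The coding idea in the next example is that of \cite{WKA}.

\begin{lemma}\label{lem:three}
There is a Markov chain $X\mk Y\mk K$ with $\gamma>1$ when $X$ is the only target, under logarithmic loss.
\end{lemma}
\begin{proof}
Let $P_\pi$ give mass $1-\pi$ to $0$ and mass $\pi/2$ to each of $\pm1$. Take $Y\sim P_{1/6}$ and $K=|Y|$, and let $X\in\{\pm1\}$ satisfy $\E[X|Y]=Y/2$. Give the encoders of $K,Y,X$ the weights $\mu=1/100$, $1$ and $6$, and put $\lambda=6$. By \eqref{eq:greedy}, $L^{\rm BT}$ is the minimum of
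\[
J=\mu I(K;U)+I(Y;V|U)+6H(X|U,V)
\]
over channels $p(u|k)p(v|y)$. Let $J^\star$ be the infimum over the larger class $p(u|k)p(v|y,u)$. Then $L^\star\le J^\star$: the encoder of $Y$ knows $K^n$, so it can compute the codeword $U^n$ and quantize conditionally on it. We show that $L^{\rm BT}>J^\star$.

The choice $U=K$, $V=Y$, together with $\log2-h(1/4)\ge1/8$, gives
\begin{equation}\label{eq:Jstar}
J^\star\le6\log2+\big(\tfrac1{100}+\tfrac16\big)\log2-\tfrac18<6\log2.
\end{equation}
Let $\Phi(\pi)=\inf_{p(v|y)}\{I(Y;V)-6I(X;V)\}$ for $Y\sim P_\pi$. Suppose $\pi\le1/6$, and put $m_v=\E[Y|V=v]$. Since $X$ is uniform, the $\chi^2$ bound gives $6I(X;V)\le\frac32\E m_V^2$. The variational formula for relative entropy, with test function $2m_vy$, gives
\[
D(p_{Y|v}\|P_\pi)\ge2m_v^2-\pi(\cosh2m_v-1)\ge\big(2-\tfrac16(\cosh2-1)\big)m_v^2\ge1.53\,m_v^2.
\]
So for $\pi\le1/6$ we have $\Phi(\pi)=0$, and only a $V$ independent of $Y$ attains this value.

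Given $U=u$, the law of $Y$ is $P_{\pi_u}$ with $\pi_u=\Pr(K=1|u)$. Put $f=\Phi-\mu h$. It follows that
\[
J^\star=6\log2+\mu h(1/6)+\inf\{\E f(\pi_U):\ \E\pi_U=1/6\}.
\]
The last infimum is the lower convex envelope of $f$ at $1/6$. It therefore equals $\ell(1/6)$ for some affine function $\ell\le f$. Near zero $f=-\mu h$, which has slope $-\infty$ at zero, so $\ell(0)<f(0)$.

Suppose that channels $p(u|k)p(v|y)$ attained $J^\star$. Then, for every $u$ of positive probability, $f(\pi_u)=\ell(\pi_u)$ and $p(v|y)$ attains $\Phi(\pi_u)$. Some such $u$ has $\pi_u\le1/6$, and $\pi_u\ne0$ by the preceding paragraph. As $P_{\pi_u}$ has full support, all rows of $p(v|y)$ are equal. Then $J\ge6\log2$, which contradicts \eqref{eq:Jstar}. Since the minimum defining $L^{\rm BT}$ is attained, $L^{\rm BT}>J^\star$.
\end{proof}

\section{Multiterminal Source Coding on a Graph}\label{sec:graph}

We now construct sources with arbitrarily large gap and then assemble the classification.

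\subsection{A Source with a Pilot}\label{sec:pilot}
Fix a finite nonempty set $\Omega$ disjoint from $\{\pm1\}$, and a small $s>0$. Let the following be independent:
\begin{itemize}
\item $K$, uniform on $\{\pm1\}$, and $N\in\{\pm1\}$ with $\Pr(N=-1)=s^3$;
\item $C\in\{0,\pm1\}$ with $\Pr(C=1)=\Pr(C=-1)=s/2$;
\item $B\in\{0,1\}$ with $\Pr(B=1)=s$, and $\omega$, uniform on $\Omega$.
\end{itemize}
Call the sample \emph{active} if $BC\ne0$, and \emph{idle} otherwise. Put $K'=KN$ and
\[
A=\begin{cases}KC&\text{if active,}\\ \omega&\text{if idle,}\end{cases}
\qquad Y_1=(K,A),\qquad Y_2=(K',C).
\]
The decoder will need the sign $A$ on active samples, which have probability $s^2$. Encoder 2 can predict this sign except when $N=-1$, and the \emph{pilots} $K,K'$ reveal those errors. Note that $\Pr(\text{active}\,|\,Y_2)\le s$.

\begin{lemma}\label{lem:ach}
If $R_1>h(s^3)$ and $R_2>h(s^3)+s\log2$, the decoder can produce signs $\sigma_t$ such that the expected fraction of times that are active and have $\sigma_t\ne A_t$ tends to zero.
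\end{lemma}
\begin{proof}
The decoder recovers $N^n$ by Proposition \ref{prop:KM}. Encoder 2 also uses an ordinary rate distortion code to describe a sign that equals $K'C$ whenever $C\ne0$. The test channel that outputs a fair sign when $C=0$ shows that rate $s\log2$ suffices for vanishing distortion. The decoder multiplies this sign by $N$ and obtains $KC$.
\end{proof}

For the converse we use a condition on supports, as in the graph-coloring view of function computation \cite{OR}. Call a channel $p(u_1|y_1)$ \emph{separating} if, for each $k\in\{\pm1\}$, no output letter has positive probability under the input $(k,+1)$, under the input $(-k,-1)$, and under every idle input. The reason for this definition is the following property of the source:
\begin{equation}\label{eq:confuse}
\begin{gathered}
\text{the letters $(k,+1)$, $(-k,-1)$ and all idle letters of $Y_1$}\\
\text{have positive joint probability with $Y_2=(1,k)$.}
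\end{gathered}
\end{equation}

\begin{lemma}\label{lem:conv}
Fix $\Omega$ and $\epsilon\in(0,1)$. For all sufficiently small $s$, every separating channel $p(u_1|y_1)$ and every channel $p(u_2|y_2)$ satisfy
\[
s^{-2}I(Y_1;U_1|U_2)+I(Y_2;U_2)\ge(1-\epsilon)\log2.
\]
\end{lemma}
\begin{proof}
Suppose not. Then $I(Y_1;U_1|U_2)<s^2$ and $H(K|U_2)\ge\epsilon\log2$. Below, implied constants depend only on $\epsilon$ and $|\Omega|$. Write $W_y$ for the rows of $p(u_1|y_1)$, and let $\Delta$ be the largest total variation distance between two idle rows.

We first show that $\Delta=O(s)$. Let $\eta_u$ be the probability of the less likely value of $K$, given that the sample is idle and $U_2=u$. Let $\eta$ be the mean of $\eta_{U_2}$ given that the sample is idle. By concavity of $h$,
\[
h(\eta)\ge H(K|U_2,\text{idle})\ge\epsilon\log2-h(s^2)-s^2\log2,
\]
so $\eta$ is bounded away from zero. Given that the sample is idle and $U_2=u$, every idle input has probability at least $\eta_u/|\Omega|$. Moreover, some idle row is at distance at least $\Delta/2$ from the conditional output law. Pinsker's inequality gives
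\[
s^2>I(Y_1;U_1|U_2)\ge(1-s^2)\,I(Y_1;U_1|U_2,\text{idle})\ge(1-s^2)\frac{\eta\Delta^2}{2|\Omega|}.
\]
Hence $\Delta=O(s)$.

Fix an idle row $P$, and let $P_u$ be the law of $U_1$ given $U_2=u$. Since $\Pr(\text{active}\,|\,u)\le s$, the distance between $P_u$ and $P$ is at most $\Delta+s$. The set of letters that some idle row misses has $P$-probability at most $2|\Omega|\Delta$. Let $\mathcal S_y$ be the support of $W_y$. Because the channel is separating,
\[
P(\mathcal S_{(k,+1)})+P(\mathcal S_{(-k,-1)})\le1+2|\Omega|\Delta\quad\text{for }k=\pm1.
\]
Each of the four active inputs has probability $s^2/4$, and $D(W_y\|P_u)\ge-\log P_u(\mathcal S_y)$. Discarding the idle inputs and using Jensen's inequality,
\begin{align*}
I(Y_1;U_1|U_2)=\E D(W_{Y_1}\|P_{U_2})&\ge\frac{s^2}4\sum_{y\text{ active}}\log\frac1{P(\mathcal S_y)+\Delta+s}\\
&\ge s^2\log\frac1{\frac12+(|\Omega|+1)\Delta+s}.
\end{align*}
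The right side is $s^2(\log2-O(s))$, which is a contradiction for small $s$.
\end{proof}

\subsection{Two Families with Unbounded Gap}
The first family is a Markov chain whose target is the second of four sources.

\begin{lemma}\label{lem:four}
There are Markov chains $S\mk X\mk Y_1\mk Y_2$, with at most six letters per source, whose gap is arbitrarily large when $X$ is the only target, under logarithmic loss.
\end{lemma}
\begin{proof}
Take the source of Section \ref{sec:pilot} with $\Omega=\{0\}$. Let $X$ equal $A$ or $0$ according to an independent fair coin, and let $S=|X|$. Send $S^n$ losslessly, use Lemma \ref{lem:ach}, and estimate $X_t$ by $S_t\sigma_t$. By Fano's inequality, the point
\[
R_S=\log2,\quad R_X=0,\quad R_1=h(s^3),\quad R_2=h(s^3)+s\log2,\quad D=0
\]
is achievable. For this point, $s^{-2}R_1+R_2\to0$ as $s\to0$.

Suppose that $c$ times this point lies in $\BT$. By Lemma \ref{lem:reduce}(c) we may take $U_X$ constant. Then $X$ is a function of $(U_S,U_1,U_2,Q)$, and hence of $(S,U_1,U_2,Q)$. When $S=1$ we have $X=A$. So by \eqref{eq:confuse}, the channel of encoder 1 is separating for each value of $Q$.

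The rate constraints for $\{1\}$ and $\{1,2\}$ only weaken if the conditioning on $U_S$ is replaced by conditioning on $S$. Combining them with weights $s^{-2}-1$ and $1$ gives
\[
c\,(s^{-2}R_1+R_2)\ge s^{-2}I(Y_1;U_1|U_2,S,Q)+I(Y_2;U_2|S,Q).
\]
Fix a value of $Q$. Since $\Pr(S=0|Y_1,Y_2)\ge1/2$,
\[
I(Y_1;U_1|U_2,S)\ge\tfrac12\E D(W_{Y_1}\|p_{U_1|U_2,S=0})\ge\tfrac12I(Y_1;U_1|U_2).
\]
In the same way, $I(Y_2;U_2|S)\ge\frac12I(Y_2;U_2)$. Lemma \ref{lem:conv} now gives $c\,(s^{-2}R_1+R_2)\ge\frac14\log2$ for small $s$. Hence $c\to\infty$ as $s\to0$.
\end{proof}

The second family is the example of K\"orner and Marton.

\begin{lemma}\label{lem:parity}
Let two encoders observe $K$ and $K'$ of Proposition \ref{prop:KM}, with $0<s<1/2$. Let every other source be a function of $(K,K')$, and let the only target be $KK'$, under logarithmic loss. Then $\gamma\ge\log2/(2h(s))$.
\end{lemma}
\begin{proof}
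Distortion zero is achievable with rate $h(s)$ at these two encoders and rate zero elsewhere. Suppose that $c$ times this point lies in $\BT$. By Lemma \ref{lem:reduce}(c), their auxiliary variables $U,U'$ determine $KK'$ given $Q$. All four values of $(K,K')$ are possible, so $(U,Q)$ determines $K$. The sum-rate constraint gives $2c\,h(s)\ge\log2$.
\end{proof}

\subsection{The Classification}
We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $G$ be a graph on $m$ vertices and $T$ a set of targets. Under logarithmic loss:
\begin{enumerate}
\item[(i)] If every target is a star center, then $\Gamma(G,T)=1$.
\item[(ii)] If every target is a star center or a path end, and some target is not a star center, then $1<\Gamma(G,T)\le3m+7$.
\item[(iii)] In all other cases, $\Gamma(G,T)=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the upper bounds. Distinct components carry independent sources, so by Lemma \ref{lem:reduce}(a) we may treat one component. A component without targets has gap one. If all its targets are star centers, then it is either a single edge or a star whose center is the only target. In the latter case the leaves are conditionally independent given the center. Proposition \ref{prop:CW} gives $\gamma=1$ in both cases.

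Any other component allowed by (ii) is a path, and so carries a Markov chain. Its targets are among its two ends and, if it has three vertices, its middle vertex. Lemma \ref{lem:reduce}(b), Theorem \ref{thm:chain} and Proposition \ref{prop:CW}(b) give
\[
\gamma\le2e(1+m/2)+1\le3m+7.
\]

For the lower bounds, Lemma \ref{lem:reduce} allows us to keep a single target $x$, place an example on a subgraph, and make all other sources constant.

Suppose that $x$ is not a star center. Then either some vertex is at distance two from $x$, or two neighbors of $x$ are adjacent. In both cases $G$ contains a path $x,u,v$, and Lemma \ref{lem:three} gives $\Gamma>1$.

Suppose that $x$ is not a path end either. There are three cases.
\begin{itemize}
\item $x$ has a neighbor $w\notin\{u,v\}$. Place the chain of Lemma \ref{lem:four} on $w,x,u,v$.
\item $x$ is adjacent to $v$. Place $KK',K,K'$ on the triangle $x,u,v$ and use Lemma \ref{lem:parity}.
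\item $x$ has degree one. Its component is not a path, so walking away from $x$ we reach a first vertex $z$ of degree at least three. Place $KK'$ on $x$ and $(K,K')$ on the rest of the walk, including $z$. Place $K$ and $K'$ on two other neighbors of $z$. This source factorizes on a subtree of $G$, and Lemma \ref{lem:parity} applies.
\end{itemize}
Letting $s\to0$ gives $\Gamma=\infty$ in each case.
\end{proof}

\begin{remark}
Suppose that $G$ is connected and all sources are targets. Then $\Gamma=1$ for $m\le2$, and $1<\Gamma\le16$ for the path on three vertices. For every other graph, $\Gamma=\infty$.
\end{remark}

\subsection{Two Stronger Forms}\label{sec:strong}
First, Theorem \ref{thm:main} is unchanged if only strictly positive pmfs are allowed. Fix the alphabets and the weights. By Proposition \ref{prop:BT}, $L^{\rm BT}$ is continuous in $p$. On the other hand, $L^\star$ is an infimum, over encoders with optimal decoding, of continuous functions of $p$, so it is upper semicontinuous. A strict inequality $L^{\rm BT}>cL^\star$ therefore survives when we add a small constant to every clique factor and normalize. In particular, the failures do not depend on zeros of the pmf or on exact common components.

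Second, as in \cite{CW}, we may let the decoder output an arbitrary pmf on $\mathcal Y_i^n$, so that the constraint becomes $nD_i\ge H(Y_i^n|F_1,\dots,F_m)$. This can only enlarge $\RD$, so the lower bounds remain valid. Proposition \ref{prop:CW} is proved in this form in \cite{CW}. In Lemma \ref{lem:outer}, the chain rule still gives $D\ge H(Z_1|V_1)$. Thus Theorem \ref{thm:main} holds for this region too.

\section{General Distortion Measures}\label{sec:general}

Let $d:\mathcal A\times\hat{\mathcal A}\to[0,\infty)$ be a finite matrix with a zero in every row. Each target has a labeling $g_i:\mathcal Y_i\to\mathcal A$, and its distortion measure is $d(g_i(y_i),\hat a)$. These are individual distortion constraints of the classical kind. Let $\Gamma_d(G,T)$ be the supremum of $\gamma$ over all finite sources that factorize on $G$ and all labelings.

Call a subset of $\mathcal A$ \emph{free} if one reproduction has distortion zero on all of its letters. We assume that $\mathcal A$ itself is not free, since otherwise nothing needs to be sent. Call $d$ \emph{unambiguous} if its maximal free sets are disjoint, and \emph{ambiguous} otherwise.

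Hamming distortion is unambiguous. The simplest ambiguous measure has one ``don't care'' letter:
\begin{equation}\label{eq:dc}
\mathcal A=\{0,\pm1\},\qquad\hat{\mathcal A}=\{\pm1\},\qquad d(a,\hat a)=\mathbf 1\{a=-\hat a\}.
\end{equation}

\begin{lemma}\label{lem:amb}
Let $d$ be ambiguous and $\epsilon\in(0,1)$. There are a set $\Omega$ and a labeling of $Y_1$ such that, for all small $s$, the source of Section \ref{sec:pilot} with $T=\{1\}$ has the following properties:
\begin{enumerate}
\item[(a)] $(h(s^3),\,h(s^3)+s\log2,\,0)\in\RD$;
\item[(b)] every $(R_1,R_2,0)\in\BT$ satisfies $s^{-2}R_1+R_2\ge(1-\epsilon)\log2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Some letter $o$ lies in two distinct maximal free sets, and their union is not free. Among the subsets of this union that contain $o$ and are not free, choose a minimal one. It has at least three letters, because $o$ forms a free set with any one letter of the union. Write it as a disjoint union $\Omega\cup\{a_{+1},a_{-1}\}$ with $o\in\Omega$. By minimality, $\Omega\cup\{a_{+1}\}$ and $\Omega\cup\{a_{-1}\}$ are free.

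Label $Y_1=(K,A)$ by $A$ on idle samples and by $a_A$ on active samples. For (a), use Lemma \ref{lem:ach} and output a reproduction that has distortion zero on $\Omega\cup\{a_{\sigma_t}\}$.

For (b), recall that $\Omega\cup\{a_{+1},a_{-1}\}$ is not free. By \eqref{eq:confuse}, zero distortion forces the channel of encoder 1 to be separating for each value of $Q$. The rate constraints give
\[
s^{-2}R_1+R_2=(s^{-2}-1)R_1+(R_1+R_2)\ge s^{-2}I(Y_1;U_1|U_2,Q)+I(Y_2;U_2|Q),
\]
and Lemma \ref{lem:conv} applies.
\end{proof}

\begin{theorem}\label{thm:two}
For every $\epsilon>0$ there are two six-letter sources, and a $\{0,1\}$-valued distortion measure for $Y_1$ with two reproduction letters, with the following property. Let $R_0>0$ be the rate distortion function of $Y_1$ alone at distortion zero, and leave $Y_2$ unconstrained. Then
\[
\min_{(R_1,R_2,0)\in\RD}\Big\{\frac{R_1}{R_0}+\frac{R_2}{H(Y_2)}\Big\}\le\epsilon,
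\qquad
\min_{(R_1,R_2,0)\in\BT}\Big\{\frac{R_1}{R_0}+\frac{R_2}{H(Y_2)}\Big\}\ge1-\epsilon.
\]
\end{theorem}
\begin{proof}
Use Lemma \ref{lem:amb} with the measure \eqref{eq:dc}, for which $\Omega=\{0\}$. Any reproduction $\hat A$ with distortion zero satisfies
\[
I(Y_1;\hat A)\ge\frac{s^2}2\sum_{a=\pm1}\log\frac1{\Pr(\hat A=a)}\ge s^2\log2.
\]
Equality holds if $\hat A$ is a fair sign on idle samples. Thus $R_0=s^2\log2$. As $s\to0$, we have $H(Y_2)\to\log2$ and $s^{-2}h(s^3)\to0$. Both claims follow.
\end{proof}

The value $1$ in Theorem \ref{thm:two} is attained by switching encoder 2 off. The failure concerns how the rate is divided between the encoders, and this is unavoidable. For any two-encoder problem with individual distortion constraints, if $(R_1,R_2)$ is achievable, then point-to-point codes achieve the same distortions at rates $(R_1+R_2,R_1+R_2)$.

We finish with the counterpart of Theorem \ref{thm:main}. Let $d_{\max}$ and $d_{\min}$ be the largest and the smallest positive entries of $d$.

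\begin{theorem}\label{thm:general}
Let $d$ be a finite distortion matrix with a zero in every row and no zero column, and let $G$ have $m$ vertices.
\begin{enumerate}
\item[(i)] If $d$ is ambiguous, then $\Gamma_d(G,T)$ is finite if and only if every target is an isolated vertex.
\item[(ii)] If $d$ is unambiguous, then $\Gamma_d(G,T)$ is finite if and only if every target is a path end. In that case
\[
\Gamma_d(G,T)\le\max\{3m+6,\ 29\,d_{\max}/d_{\min}\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) If all targets are isolated, then $\gamma=1$ by Lemma \ref{lem:reduce}(a) and the point-to-point rate distortion theorem. If a target has a neighbor, place the source of Lemma \ref{lem:amb} on that edge and let $s\to0$.

(ii) The maximal free sets partition $\mathcal A$ into at least two classes. Suppose that a target $x$ is not a path end. If its degree is at least two, place $(K,K')$ on $x$, and place $K$ and $K'$ on two of its neighbors. If its degree is one, use the subtree in the proof of Theorem \ref{thm:main}. In both cases, label $Y_x$ by one of two letters from different classes, according to the value of $KK'$. Distortion zero then means that $KK'$ is known, and the proof of Lemma \ref{lem:parity} gives $\Gamma_d=\infty$.

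For sufficiency we verify \eqref{eq:kappa}. Let $\delta(\pi)$ be one minus the largest probability of a class under $\pi$. The zeros of each column of $d$ lie within one class, so
\[
d_{\min}\,\delta(\pi)\le\rho(\pi)\le d_{\max}\,\delta(\pi).
\]
Let $W$ assign independent fair signs to the classes. It outputs the whole assignment, together with the sign of the input's class flipped with probability $1/4$.

Fix the assignment, and let $\theta$ be the $\pi$-probability of the classes with sign $+1$. By Pinsker's inequality and the $\chi^2$ bound, the conditional mutual information lies between $\frac12\theta(1-\theta)$ and $\frac43\theta(1-\theta)$. Moreover, $4\E[\theta(1-\theta)]$ is the probability that two independent draws from $\pi$ fall in different classes, which lies between $\delta(\pi)$ and $2\delta(\pi)$. Hence
\[
\tfrac18\delta(\pi)\le I(\pi,W)\le\tfrac23\delta(\pi).
\]
So \eqref{eq:kappa} holds with $c=8d_{\max}$ and $\kappa=16d_{\max}/(3d_{\min})$. Each component has at most two targets. Lemma \ref{lem:reduce} and Theorem \ref{thm:chain} therefore give $\gamma\le2e\max\{1+m/2,\kappa\}$, which implies the stated bound.
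\end{proof}

\begin{remark}
For two correlated sources, Theorem \ref{thm:general} says that the gap is bounded over all sources and labelings exactly when $d$ is unambiguous. The continuity argument of Section \ref{sec:strong} applies here as well, so the gap for an ambiguous $d$ is unbounded even among sources of full support.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

No graphical Markov assumption beyond those of Courtade and Weissman makes Berger--Tung coding optimal under logarithmic loss for all finite sources. If a factor may be lost, exactly one further kind of target can be allowed, namely the end of a chain. We have not optimized the constants, and we do not know whether the gap of a chain must grow with its length.

Every unbounded gap in this paper is witnessed by a linear code. It is therefore natural to ask whether some single-letter scheme that combines quantization with linear codes is within a constant factor of optimal for all two-encoder problems. Our examples also rely on rare events, and Berger--Tung coding reaches a small positive distortion in them at low rates. We do not know whether the ratio of the rates can remain unbounded when the distortion measure is bounded by one and a fixed additive increase in distortion is allowed.

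\end{document}
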